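\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cov}{\mathbb C\mathrm{ov}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\ba}{\mathbf a}
\newcommand{\be}{\mathbf e}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\large\bf STATIONARITY, MOMENTS AND COVARIANCES OF FRACTIONALLY\\[1mm] INTEGRATED COGARCH PROCESSES OF ARBITRARY ORDER}
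\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent\textit{Abstract:}
Haug, Kl\"uppelberg and Straub gave a sufficient condition for the stationarity of the FICOGARCH$(1,d,1)$ process. We treat all orders $(p,d,q)$ and all $d<0$, assuming that the driving fractional subordinator exists and that the autoregressive moving average kernel is stable, non-negative and in lowest terms. A non-negative strictly stationary volatility exists if and only if a Lyapunov exponent is negative. For $d\in(-1,0)$ the squared volatility has a finite $r$-th moment if and only if a moment Lyapunov exponent is negative \emph{or zero}. In this range the critical moment is therefore finite, and the tail is never asymptotically Pareto, in contrast to the COGARCH model. Both criteria are explicit for $p=q=1$. Finally, for $d\in(-1,0)$ the autocovariance function of the squared volatility is asymptotic to a positive multiple of $h^{d-1}$ whenever the variance is finite. The same holds for the squared returns, if the L\'evy process is centred and has third cumulant zero.
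\end{quotation}

\section{Introduction}

Autocorrelations of squared financial returns often die out very slowly; cf.\ Ding, Granger and Engle (1993). To reproduce this within a stationary model of GARCH type has proved delicate. For the FIGARCH equation of Baillie, Bollerslev and Mikkelsen (1996), stationary solutions were found only much later, by Douc, Roueff and Soulier (2008) and by Giraitis, Surgailis and \v Skarnulis (2018). A recent Markovian alternative is due to Lee and Kayaki (2026), who prove stability under a drift condition and study persistence by simulation.

In continuous time, the COGARCH$(1,1)$ process of Kl\"uppelberg, Lindner and Maller (2004) and the COGARCH$(p,q)$ process of Brockwell, Chadraa and Lindner (2006) have exponentially decreasing autocovariances. To obtain a slower decay, Haug, Kl\"uppelberg and Straub (2018), henceforth HKS, let a fractional subordinator drive the volatility. The resulting FICOGARCH volatility is not Markovian, and the usual methods, which rest on independent increments, no longer apply. Our aim is to determine when this model is stationary, which moments it has, and how its covariances decay.

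\subsection{Review of the FICOGARCH$(1,d,1)$ model}

Let $L$ be a two-sided L\'evy process with L\'evy measure $\nu_L\ne0$, and let $S$ be the two-sided subordinator which sums the squared jumps of $L$. For $a>0$ and $d<0$ put
\begin{equation}\label{Sad}
S^{a,d}_t=\int_\R f_{a,d}(t,u)\dd S_u,\qquad f_{a,d}(t,u)=(a+(-u)_+)^d-(a+(t-u)_+)^d .
\end{equation}
For $\alpha_0,\alpha_1,\beta_1>0$ the price process $G$ and the volatility $\sigma$ are given by
\begin{equation}\label{model11}
\mathrm dG_t=\sigma_t\dd L_t,\qquad \mathrm d\sigma_t^2=-\beta_1(\sigma_t^2-\alpha_0)\dd t+\alpha_1\sigma_t^2\dd S^{a,d}_t .
\end{equation}
The main result of HKS (Theorem 2.7) provides a strictly stationary solution if
\begin{equation}\label{HKS}
d\in(-0.5,0),\qquad \E(L_1^4)<\infty,\qquad \beta_1/\alpha_1>a^d\,\E(S_1).
\end{equation}
Necessity and moments are not discussed there. The model of order $(p,d,q)$ is defined in their Remark 2.8, with stationarity as a hypothesis. Algebraic decay of covariances is proved for the increments of $S^{a,d}$ (their Proposition 4.6), while for the volatility it is supported by simulation. We know of no later work which settles these points.

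Under the assumptions (A1) and (A2) of Section \ref{s2} we prove the following for all orders.
\begin{enumerate}[(1)]
\item A non-negative strictly stationary solution exists if and only if a Lyapunov exponent $\gamma$ is negative (Theorem \ref{thm:stat}). For \eqref{model11} this is the last inequality in \eqref{HKS}, for every $d<0$ and without a fourth moment. For $p=q$ a finite variance of $L$ is necessary. For $p<q$ it is not.
\item For $d\in(-1,0)$, a stationary solution with $\E(\sigma_0^{2r})<\infty$ exists if and only if a moment Lyapunov exponent satisfies $\Lambda(r)\le0$ (Theorem \ref{thm:mom}). The corresponding inequality for the COGARCH$(1,1)$ is strict.
\item For $d\in(-1,0)$ and $\E(\sigma_0^4)<\infty$, we find the exact asymptotics of $\cov(\sigma_0^2,\sigma_h^2)$ and, under the usual centring conditions on $L$, of the autocovariance of the squared returns (Theorem \ref{thm:cov}).
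\end{enumerate}

\subsection{Random recurrence equations and Poisson functionals}

For linear recursions with stationary ergodic coefficients and logarithmic moments, the sufficiency of $\gamma<0$ is classical; see Brandt (1986). Necessity is due to Bougerol and Picard (1992) for independent coefficients, and Kandji (2023) has related results for superadditive processes. For the COGARCH$(p,q)$, Brockwell et al.\ (2006, Theorem 3.1 and Remark 3.4) give sufficient conditions and discuss the Lyapunov criterion. In our model the coefficients are dependent and logarithmic moments may fail. We work instead with an invariant cone, the observable cone of positive systems theory (Ohta, Maeda and Kodama, 1984).

With independent coefficients, the theorem of Kesten (1973) and Goldie (1991) yields a Pareto tail under Cram\'er's condition, so that the critical moment is infinite. For the COGARCH$(1,1)$ see Kl\"uppelberg, Lindner and Maller (2006). Our opposite conclusion rests on Proposition \ref{prop:gain}, which gains a factor $\exp(-cn^{1+d})$ over the exponential rate of the moments. Its proof makes the Harris inequality quantitative, by means of the interpolation behind the covariance identities in Last and Penrose (2017, Chapter 20). For the covariances we use martingale projections and a coupling in the manner of Wu (2005).

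Section \ref{s2} treats strict stationarity, and Section \ref{s3} moments and covariances. Section \ref{s4} gives conditions which can be checked directly and applies them to fitted models. The proofs are deferred to the Appendix.

\section{The FICOGARCH$(p,d,q)$ process}\label{s2}

\subsection{Sample path properties of the fractional subordinator}

Throughout, $a>0$, $d<0$ and $\nu_L\neq0$. Let $\nu$ be the L\'evy measure of $S$, and let $\F_t$ be generated by the increments of $L$ up to time $t$. Define
\[
k(t)=|d|(a+t)^{d-1}\,\mathbf 1_{\{t\ge0\}},\qquad \xi_t=\int_{(-\infty,t]}k(t-u)\dd S_u .
\]
Since $f_{a,d}(t,u)=\int_0^tk(s-u)\dd s$, we have $S_t^{a,d}=\int_0^t\xi_s\dd s$.

\begin{proposition}\label{prop:xi}
The variable $S^{a,d}_1$ is a.s.\ finite if and only if
\begin{equation}\tag{A1}
\E|L_1|^{2/(1-d)}<\infty .
\end{equation}
In this case $\xi$ is stationary, positive and locally bounded, $\E\log^-\xi_0<\infty$, and
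\begin{equation}\label{slow}
\xi_{s+t}\ge \xi_s\,k(t)/k(0),\qquad s\in\R,\ t\ge0 .
\end{equation}
\end{proposition}

\subsection{Stationarity of the FICOGARCH$(p,d,q)$}

Let $q\ge p\ge1$, $\alpha_0>0$, $\alpha_p\ne0$, and
\[
\alpha(z)=\alpha_1+\alpha_2z+\dots+\alpha_pz^{p-1},\qquad \beta(z)=z^q+\beta_1z^{q-1}+\dots+\beta_q .
\]
Let $\B$ be the $q\times q$ companion matrix with ones on the superdiagonal and last row $(-\beta_q,\dots,-\beta_1)$. Put $\ba=(\alpha_1,\dots,\alpha_p,0,\dots,0)^\top$ and $\be=(0,\dots,0,1)^\top$.

\begin{definition}[HKS, Remark 2.8]
The FICOGARCH$(p,d,q)$ equations are $\mathrm dG_t=\sigma_t\dd L_t$ and
\begin{equation}\label{model}
\sigma_t^2=\alpha_0+\ba^\top Y_t,\qquad \mathrm dY_t=\B Y_t\dd t+\be\,\sigma_t^2\dd S_t^{a,d},\qquad t\ge0 .
\end{equation}
\end{definition}

Equation \eqref{model} is solved pathwise. We admit every finite random initial value $Y_0$, which may depend on $L$ in any way. The kernel of the model is $g(t)=\ba^\top e^{\B t}\be$, with Laplace transform $\alpha(z)/\beta(z)$. \emph{From now on we assume} (A1) \emph{and}
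\begin{enumerate}
\item[(A2)] the zeros of $\beta$ have negative real parts, $\alpha$ and $\beta$ have no common zero, and $g(t)\ge0$ for all $t\ge0$.
\end{enumerate}
The condition $g\ge0$ is the positivity condition of Brockwell et al.\ (2006, Theorem 5.1). For $p=q=1$, (A2) means $\alpha_1,\beta_1>0$, and \eqref{model} reduces to \eqref{model11}. In general $\int_0^\infty g=\alpha_1/\beta_q>0$. Moreover, $g(t)\sim\alpha_pt^{m-1}/(m-1)!$ as $t\downarrow0$, so that $\alpha_p>0$. Here and below
\[
m:=q-p+1,\qquad \kappa:=\alpha_0\beta_q/\alpha_1 .
\]
Let $\Phi(t,s)$ be the fundamental matrix and $R(t,s)$ the resolvent kernel, defined by
\[
\partial_t\Phi(t,s)=(\B+\xi_t\,\be\ba^\top)\Phi(t,s),\quad \Phi(s,s)=\mathrm{Id},\qquad R(t,s)=\ba^\top\Phi(t,s)\be .
\]

\begin{proposition}\label{prop:gamma}
The limit $\gamma=\lim_{t\to\infty}t^{-1}\log\|\Phi(t,0)\|$ exists a.s.\ and is a constant in $(-\infty,\infty]$. It is finite if and only if one of the following holds:
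\begin{enumerate}[(i)]
\item $m>1-d$;
\item $m=1-d$ and $\int_{|x|>1}|x|^{2/m}\log|x|\,\nu_L(\mathrm dx)<\infty$;
\item $m<1-d$ and $\int_{|x|>1}|x|^{2/m}\,\nu_L(\mathrm dx)<\infty$.
\end{enumerate}
In these cases $\gamma$ becomes negative when $\ba$ is replaced by $\theta\ba$, for every sufficiently small $\theta>0$.
\end{proposition}

\begin{theorem}\label{thm:stat}
Assume {\rm(A1)} and {\rm(A2)}. Then \eqref{model} has a non-negative strictly stationary solution $(\sigma_t^2)_{t\ge0}$ if and only if $\gamma<0$. More precisely:
\begin{enumerate}[(i)]
\item If $\gamma<0$, then
\begin{equation}\label{sol}
\sigma_t^2=\kappa\int_{-\infty}^tR(t,s)\dd s,\qquad t\in\R,
\end{equation}
is an adapted, strictly stationary and ergodic solution with $\sigma_t^2\ge\alpha_0$, and $G$ has stationary increments. Every other solution approaches \eqref{sol} exponentially fast a.s. In particular, the stationary law is unique.
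\item If $\gamma\ge0$, then every non-negative solution tends to $\infty$ in probability.
\end{enumerate}
\end{theorem}

For $p=q=1$ we have $\Phi(t,0)=e^{-X_t}$ with $X_t=\beta_1t-\alpha_1S_t^{a,d}$. Since $\E(\xi_0)=a^d\E(S_1)$, the ergodic theorem gives $\gamma=\alpha_1a^d\E(S_1)-\beta_1$.

\begin{corollary}\label{cor:11}
Let $d<0$ and assume {\rm(A1)}. Then \eqref{model11} has a non-negative strictly stationary solution if and only if $\beta_1/\alpha_1>a^d\int_\R x^2\nu_L(\mathrm dx)$.
\end{corollary}

\begin{remark}
(a) For $p=q$ we are in case (iii) of Proposition \ref{prop:gamma} with $m=1$, so stationarity forces $\E(L_1^2)<\infty$. For $p<q$ and $d\in(-1,0)$ we are in case (i). Then every $L$ for which $S^{a,d}$ exists gives a stationary model, once $\ba$ is scaled down enough. This includes stable processes of index in $(2/(1-d),2)$.

(b) HKS specify $\sigma_0^2$ in distribution and independently of $L$. As the increments of $S^{a,d}$ after time $0$ depend on the past of $L$, we take for $\sigma_0^2$ the functional \eqref{sol} itself. It is independent of the increments of $L$ after time $0$.
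\end{remark}

\section{Moments and covariances}\label{s3}

\subsection{Existence of moments}

\begin{proposition}\label{prop:gain}
For $r>0$ the limit $\Lambda(r)=\lim_{n\to\infty}n^{-1}\log\E\|\Phi(n,0)\|^r$ exists in $(-\infty,\infty]$. If $d\in(-1,0)$ and $\Lambda(r)<\infty$, then there are $c,C>0$ such that
\begin{equation}\label{gain}
\E\|\Phi(n,0)\|^r\le C\exp\big(n\Lambda(r)-c\,n^{1+d}\big),\qquad n\in\mathbb N .
\end{equation}
\end{proposition}

\begin{theorem}\label{thm:mom}
Assume {\rm(A1)} and {\rm(A2)}, and let $r>0$. For $d\in(-1,0)$, a non-negative strictly stationary solution of \eqref{model} with $\E(\sigma_0^{2r})<\infty$ exists if and only if $\Lambda(r)\le0$. For $d\le-1$ the condition $\Lambda(r)\le0$ is necessary and $\Lambda(r)<0$ is sufficient.
\end{theorem}

\begin{corollary}\label{cor:tail}
Let $d\in(-1,0)$ and $\gamma<0$. Then $r^*=\sup\{r\ge0:\E(\sigma_0^{2r})<\infty\}$ is finite, and $\E(\sigma_0^{2r^*})<\infty$. In particular, $\PP(\sigma_0^2>x)\sim Cx^{-r}$ holds for no $C,r>0$.
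\end{corollary}

For $p=q=1$ the exponent is explicit. Write $\psi(\theta)=\int_\R(e^{\theta x^2}-1)\nu_L(\mathrm dx)\in[0,\infty]$ for $\theta\ge0$. As in Br\'emaud (2000), the limit sees only the total mass of $k$.

\begin{corollary}\label{cor:mom11}
For $p=q=1$ we have $\Lambda(r)=\psi(r\alpha_1a^d)-r\beta_1$. Hence, for $d\in(-1,0)$, \eqref{model11} has a non-negative strictly stationary solution with $\E(\sigma_0^{2r})<\infty$ if and only if
\[
\int_\R\big(e^{r\alpha_1a^dx^2}-1\big)\nu_L(\mathrm dx)\le r\beta_1 .
\]
\end{corollary}

\begin{remark}\label{rem:sharp}
Let $p=q=1$ and $\psi'(r\alpha_1a^d)<\infty$. For $d\in(-1,0)$ the power $1+d$ in \eqref{gain} cannot be increased. For $d<-1$, $r\ge1$ and $\Lambda(r)=0$ we have $\E(\sigma_0^{2r})=\infty$. So the finiteness of the critical moment is an effect of the slow decay of $k$.
\end{remark}

\subsection{Decay of the autocovariance function}

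For $\Delta>0$ we denote the returns by $\Delta G_t=\int_{(t-\Delta,t]}\sigma_s\dd L_s$.

\begin{theorem}\label{thm:cov}
Assume {\rm(A1)} and {\rm(A2)}, and let $\sigma^2$ be the stationary solution \eqref{sol}. Suppose that $d\in(-1,0)$ and $\E(\sigma_0^4)<\infty$, or that $d\le-1$ and $\Lambda(2)<0$. Then $L$ has moments of all orders, the constants
\[
\chi=\E\int_{-\infty}^0R(0,u)\,\sigma_u^2\dd u,\qquad \Gamma=\lim_{T\to\infty}\cov(\sigma_0^2,S_0-S_{-T})
\]
are positive and finite, and
\begin{equation}\label{covvol}
\cov(\sigma_0^2,\sigma_h^2)\sim \chi\,\Gamma\,|d|\,h^{d-1},\qquad h\to\infty .
\end{equation}
If in addition $\E(L_1)=0$ and $\int_\R x^3\nu_L(\mathrm dx)=0$, then for every $\Delta>0$
\begin{equation}\label{covret}
\cov\big((\Delta G_0)^2,(\Delta G_h)^2\big)\sim
\Delta^2\,\E(L_1^2)\Big(\E(L_1^2)\,\Gamma+\E(\sigma_0^2)\int_\R x^4\nu_L(\mathrm dx)\Big)\chi\,|d|\,h^{d-1}.
\end{equation}
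\end{theorem}

For $d\in(-1,0)$ the moment assumption is just what is needed to define the left-hand side of \eqref{covvol}, and it includes the boundary case $\Lambda(2)=0$.

\section{Examples}\label{s4}

\paragraph{Order $(1,d,1)$.} Put $\mu(t)=\E(e^{-X_t})=\exp\big(-\beta_1t+\int_\R\psi(\alpha_1f_{a,d}(t,u))\dd u\big)$. From $R(t,s)=\alpha_1e^{-(X_t-X_s)}$ and \eqref{Gamma} below we obtain
\[
\chi=\alpha_0\alpha_1\beta_1\int_0^\infty t\mu(t)\dd t,\qquad
\Gamma=\alpha_0\beta_1\int_0^\infty\mu(t)\int_\R\big(\psi'(\alpha_1f_{a,d}(t,u))-\psi'(0)\big)\dd u\dd t .
\]
The exchange rate models fitted in HKS have $a=1$ and $\psi(\theta)=(1-2\theta)^{-1/2}-1$. The estimates of $(\alpha_1,\beta_1,d)$ are $(0.0274,0.1099,-0.03)$ for GBP/USD and $(0.039,0.146,-0.015)$ for EUR/USD. They give $\Lambda(2)\approx-0.16$ and $\Lambda(2)\approx-0.20$. In the fitted models the autocovariances of the squared returns thus decay like $h^{-1.03}$ and $h^{-1.015}$.

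\paragraph{Higher orders.} By (A2) there are $A,b>0$ with $g(t)\le Ae^{-bt}$ for all $t\ge0$. The series \eqref{dyson} below then gives $R(t,s)\le A\exp(-b(t-s)+A\int_s^t\xi_u\dd u)$. So \eqref{sol} is dominated by a multiple of the volatility of order $(1,d,1)$ with $(\alpha_1,\beta_1)=(A,b)$. Consequently $Aa^d\E(S_1)<b$ implies $\gamma<0$. For $d\in(-1,0)$, the inequality $\psi(rAa^d)\le rb$ implies $\E(\sigma_0^{2r})<\infty$, and for $r=2$ it makes Theorem \ref{thm:cov} applicable.

\section{Conclusion and outlook}

Under (A1) and (A2), strict stationarity of the FICOGARCH$(p,d,q)$ is characterised by $\gamma<0$. For $d\in(-1,0)$, which contains the range of HKS, the existence of moments is characterised by $\Lambda(r)\le0$, and the algebraic decay for which the model was designed holds as soon as the variance of $\sigma_0^2$ is finite. We have no closed formula for $\gamma$ and $\Lambda$ when $q\ge2$. Kernels $g$ which change sign are not covered, and for $d\le-1$ the case $\Lambda(r)=0$ is decided only in the situation of Remark \ref{rem:sharp}.

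\appendix
\section{Appendix}

The letters $c,C$ denote positive constants which may change from line to line. They depend neither on time variables nor on the sample path. We write $x\asymp y$ if $cy\le x\le Cy$.

Let $N$ be the Poisson process of the jump times and jump sizes $(u,z)$ of $S$, with intensity $\mathrm du\,\nu(\mathrm dz)$. A functional of $N$ is \emph{increasing} if adding points does not decrease it. We fix $z_0>0$ with $\nu([z_0,\infty))>0$. The following facts are taken from Last and Penrose (2017, Chapters 20, 4 and 19).
\begin{itemize}
\item \emph{Harris inequality.} $\E(HH')\ge\E(H)\E(H')$ for increasing $H,H'\ge0$. Integrability is not needed, by truncation.
\item \emph{Mecke equation.} $\E\int H(x,N)N(\mathrm dx)=\iint\E H((u,z),N+\delta_{(u,z)})\dd u\,\nu(\mathrm dz)$ for $H\ge0$, and likewise for sums over pairs of distinct points.
\item \emph{Perturbation formula.} If $\eta_s$ is Poisson with finite intensity $s\lambda$ and $H$ is bounded, then $\frac{\mathrm d}{\mathrm ds}\E H(\eta_s)=\int\E\nabla_xH(\eta_s)\lambda(\mathrm dx)$, where $\nabla_xH(\eta)=H(\eta+\delta_x)-H(\eta)$.
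\end{itemize}
We also use Sato (1999, Theorem 25.3). For $w(x)=x^\rho$, or $w(x)=\exp(\varepsilon x^\rho)$ with $\rho\le1$, a non-negative infinitely divisible variable has a finite $w$-moment if and only if $w$ is integrable over $(1,\infty)$ against its L\'evy measure. Finally, the time shift on the increments of $L$ is mixing in the sense of ergodic theory.

\subsection*{Estimates for the fundamental matrix}

Define the closed convex cone
\[
K=\{y\in\R^q:\ \ba^\top e^{\B t}y\ge0\text{ for all }t\ge0\},
\]
and let $K^*$ be its dual cone. Then $\be\in K$ and $\ba\in K^*$, and both $e^{\B t}$ and $\be\ba^\top$ map $K$ into itself. We write $y\preceq y'$ if $y'-y\in K$, and $A\preceq A'$ for matrices if $(A'-A)K\subset K$.

The pair $(\B,\be)$ is controllable, and $(\B,\ba)$ is observable since $\alpha$ and $\beta$ are coprime. Hence, for non-zero $y\in K$ and $\ell\in K^*$, the non-negative analytic functions $\ba^\top e^{\B t}y$ and $\ell^\top e^{\B t}\be$ of $t\ge0$ have only isolated zeros. It follows that $\int_Ie^{\B t}\be\dd t$ is an interior point of $K$ for every non-degenerate interval $I\subset[0,\infty)$. Put
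\[
\bv=\int_0^\infty e^{\B t}\be\dd t=-\B^{-1}\be,\qquad \bw^\top=\int_0^\infty\ba^\top e^{\B t}\dd t .
\]
By compactness of the unit sphere, $\bw^\top y\asymp|y|$ on $K$, and for every $\varepsilon>0$
\begin{equation}\label{compact}
\int_0^\varepsilon(\ell^\top e^{\B(\varepsilon-u)}\be)(\ba^\top e^{\B u}y)\dd u\ge c_\varepsilon|\ell||y|,\qquad \ell\in K^*,\ y\in K .
\end{equation}
Since $-C\bv\preceq x\preceq C\bv$ for all unit vectors $x$, we also have $\|A\|\asymp\bw^\top A\bv$ for $A\succeq0$.

Variation of constants gives, for $s\le t$,
\begin{equation}\label{dyson}
\Phi(t,s)=e^{\B(t-s)}+\sum_{n\ge1}\ \int\limits_{s<u_1<\dots<u_n<t}e^{\B(t-u_n)}\be\,\ba^\top e^{\B(u_1-s)}\prod_{i=1}^{n-1}g(u_{i+1}-u_i)\prod_{i=1}^n\xi_{u_i}\dd u .
\end{equation}
So $\Phi(t,s)\succeq e^{\B(t-s)}\succeq0$, and $\Phi$ increases with $\xi$. If $\widetilde\Phi$ belongs to another function $\widetilde\xi$, then
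\begin{equation}\label{duhamel}
\widetilde\Phi(t,s)-\Phi(t,s)=\int_s^t\Phi(t,u)\be\,(\widetilde\xi_u-\xi_u)\,\ba^\top\widetilde\Phi(u,s)\dd u .
\end{equation}
We work with the increasing functional
\[
F(t,s):=\bw^\top\Phi(t,s)\bv\asymp\|\Phi(t,s)\| .
\]

\begin{lemma}\label{lem:F}
The following holds for every positive, locally bounded function $\xi$ satisfying \eqref{slow}.
\begin{enumerate}[(a)]
\item $ce^{-C(t-s)}\le F(t,s)\le CF(t',s')$ whenever $s-1\le s'\le s\le t\le t'\le t+1$.
\item $\ell^\top\Phi(u+1,u)y\ge c\,\xi_u|\ell||y|$ for $\ell\in K^*$ and $y\in K$. In particular,
\[
F(t,s)\ge c\,\xi_u\,F(t,u+1)F(u,s),\qquad s\le u\le t-1 .
\]
\item $\log F(s+1,s)\ge c\,\xi_s^{1/m}-C$, and $\log F(s+n,s)\le C\sum_{j=1}^n(1+\xi_{s+j}^{1/m})$ for $n\ge1$.
\item $\int_{-\infty}^0|\Phi(0,s)\be|\dd s\le C\Sigma$ and $\int_{-\infty}^1R(1,s)\dd s\ge c\,\xi_0\Sigma$, where $\Sigma:=\sum_{n\ge1}F(0,-n)$.
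\end{enumerate}
\end{lemma}

\begin{proof}
(a) Use $\Phi(t,s)\succeq e^{\B(t-s)}$ and $\Phi(t',s')\succeq e^{\B(t'-t)}\Phi(t,s)e^{\B(s-s')}$, and note that $e^{-\B u}$ is bounded for $u\in[0,1]$.

(b) By \eqref{slow}, $\xi\ge c\xi_u$ on $[u,u+1]$. Keep the term $n=1$ in \eqref{dyson} and apply \eqref{compact}. For the second claim take $\ell=\Phi(t,u+1)^\top\bw$ and $y=\Phi(u,s)\bv$.

(c) On $[s,s+1]$ we have $c\xi_s\le\xi\le C\xi_{s+1}$. By monotonicity and submultiplicativity of the norm, it suffices to consider a constant $\xi\equiv x$ on a unit interval. The characteristic polynomial of $\B+x\be\ba^\top$ is $\beta(z)-x\alpha(z)$. If $0<\varepsilon^m<\alpha_p$ and $x$ is large, it is negative at $z=\varepsilon x^{1/m}$. Hence
\begin{equation}\label{eigen}
\B+x\be\ba^\top\text{ has a real eigenvalue larger than }\varepsilon x^{1/m}\text{ for all large }x .
\end{equation}
Together with (a) this gives the lower bound. Since $g(t)\le Ct^{m-1}/(m-1)!$ on $[0,1]$, the $n$-th term in \eqref{dyson} has norm at most $(Cx)^n/((n-1)m)!$. So the series is at most $C(1+x)\exp(Cx^{1/m})$.

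(d) The first bound follows from (a). For the second, note that
\[
\int_{-n-1}^{-n}\Phi(0,s)\be\dd s\succeq\Phi(0,-n)\int_0^1e^{\B t}\be\dd t\succeq c\,\Phi(0,-n)\bv .
\]
Now apply (b) with $u=0$ and $\ell=\ba$, and sum over $n$.
\end{proof}

\subsection*{Proofs for Section \ref{s2}}

\begin{proof}[Proof of Proposition \ref{prop:xi}]
From $a(a+x+t)\le(a+x)(a+t)$ we get
\begin{equation}\label{kk}
k(x+t)\ge k(x)k(t)/k(0),\qquad x,t\ge0 .
\end{equation}
This gives \eqref{slow}, with values in $[0,\infty]$, and hence $c\xi_0\le S_1^{a,d}\le C\xi_1$. The Poisson sum $\xi_0$ is a.s.\ finite if and only if $\iint\min(1,zk(t))\dd t\,\nu(\mathrm dz)<\infty$. The integral over $t$ is of exact order $z$ for $z\le1$ and $z^{1/(1-d)}$ for $z>1$, so this condition is (A1). Local boundedness follows from \eqref{slow}. Finally, $\xi_0\ge z_0k(\tau)$, where $\tau$ is the exponentially distributed time since the last jump of size at least $z_0$. Thus $\E\log^-\xi_0<\infty$.
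\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gamma}]
Suppose that $\E(\xi_0^{1/m})<\infty$. Then $\log\|\Phi(1,0)\|$ is integrable by Lemma \ref{lem:F}(c). Kingman's subadditive ergodic theorem yields
\begin{equation}\label{kingman}
\lim_n\frac{\log F(n,0)}n=\lim_n\frac{\log F(0,-n)}n=\inf_n\frac{\E\log\|\Phi(n,0)\|}n=:\gamma\quad\text{a.s.},
\end{equation}
and $\gamma>-\infty$ by Lemma \ref{lem:F}(a). Suppose next that $\E(\xi_0^{1/m})=\infty$. Iterating Lemma \ref{lem:F}(b) and using (c), we find
\[
\log F(2n,0)\ge\sum_{j=0}^{n-1}\big(c\,\xi_{2j}^{1/m}-\log^-\xi_{2j+1}-C\big),
\]
so $\gamma=\infty$ by the ergodic theorem. In both cases Lemma \ref{lem:F}(a) extends the limit to real $t$.

By Sato's criterion, $\E(\xi_0^{1/m})<\infty$ if and only if $\iint(zk(t))^{1/m}\mathbf 1_{\{zk(t)>1\}}\dd t\,\nu(\mathrm dz)<\infty$. The integral over $t$ vanishes for small $z$. For large $z$ it is of exact order $z^{1/(1-d)}$, $z^{1/m}\log z$ or $z^{1/m}$, according as $m>1-d$, $m=1-d$ or $m<1-d$. This gives (i)--(iii).

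Replacing $\ba$ by $\theta\ba$ has the same effect on $\Phi$ as replacing $\xi$ by $\theta\xi$. Choose $n$ with $\|e^{\B n}\|<1$. As $\theta\downarrow0$, $\E\log\|\Phi(n,0)\|$ tends to $\log\|e^{\B n}\|<0$ by dominated convergence. The last claim follows from \eqref{kingman}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stat}]
Since $\kappa\ba^\top\bv=\alpha_0$, the substitution $Z=Y+\kappa\bv$ turns \eqref{model} into
\begin{equation}\label{Z}
\sigma_t^2=\ba^\top Z_t,\qquad \dot Z_t=(\B+\xi_t\be\ba^\top)Z_t+\kappa\be .
\end{equation}
If $\Sigma<\infty$ a.s., then by Lemma \ref{lem:F}(d) the integral $Z_t=\kappa\int_{-\infty}^t\Phi(t,s)\be\dd s$ converges absolutely. It solves \eqref{Z} and satisfies $Z_t\succeq\kappa\bv$. It is a fixed function of the increments of $L$ before $t$, shifted to the origin. Hence it is adapted, and it is stationary and ergodic jointly with these increments.

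(i) If $\gamma<0$, then $\Sigma<\infty$ a.s.\ by \eqref{kingman}. This gives the solution \eqref{sol} and the stationary increments of $G$. Two solutions of \eqref{Z} differ by $\Phi(t,0)$ times a finite random vector, and this tends to zero exponentially fast.

(ii) We first show that
\begin{equation}\label{crit}
\PP(\Sigma<\infty)>0\quad\Longrightarrow\quad\gamma<0 .
\end{equation}
Since $\Phi(1,0)$ is invertible, the event $\{\Sigma<\infty\}$ is invariant under the unit shift. So it has probability one, and the stationary process $Z$ above exists. We have
\[
Z_j-\Phi(j,j-1)Z_{j-1}\succeq\kappa\int_0^1e^{\B t}\be\dd t\succeq\varepsilon_jZ_j,\qquad \varepsilon_j:=\min(1/2,\,c/|Z_j|),
\]
because the integral is an interior point of $K$. Iterating $\Phi(j,j-1)Z_{j-1}\preceq(1-\varepsilon_j)Z_j$ and using $Z_0\succeq\kappa\bv$, we obtain
\[
\kappa F(n,0)\le\bw^\top Z_n\prod_{j=1}^n(1-\varepsilon_j).
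\]
By stationarity, $n^{-1}\log\bw^\top Z_n\to0$ in probability. The ergodic theorem gives $\gamma\le\E\log(1-\varepsilon_0)<0$, which is \eqref{crit}.

Now let $\gamma\ge0$, so that $\Sigma=\infty$ a.s. By Lemma \ref{lem:F}(d) and stationarity, $\int_{-\infty}^0R(0,s)\dd s=\infty$ a.s. For fixed $T\ge0$ the process $V_t^T=\kappa\int_T^tR(t,s)\dd s$ therefore tends to $\infty$ in probability. It solves
\[
V^T_t=\kappa\int_T^tg(t-s)\dd s+\int_T^tg(t-s)\xi_sV_s^T\dd s,
\]
where the first term is at most $\alpha_0$. Any solution of \eqref{model} satisfies
\[
\sigma_t^2=\alpha_0+\ba^\top e^{\B t}Y_0+\int_0^tg(t-s)\xi_s\sigma_s^2\dd s .
\]
Let $\sigma^2\ge0$. On the event $\{\sup_{t\ge T}|\ba^\top e^{\B t}Y_0|\le\alpha_0/2\}$ we get $\sigma_t^2\ge\alpha_0/2+\int_T^tg(t-s)\xi_s\sigma_s^2\dd s$ for $t\ge T$. Iteration gives $\sigma_t^2\ge V_t^T/2$ on this event, whose probability tends to one as $T\to\infty$.
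\end{proof}

\subsection*{Proofs for Section \ref{s3}: moments}

Put $M_r(n)=\E(F(n,0)^r)$ and $c_r=\E(\min(c\xi_0,1)^r)$, with $c$ from the second inequality of Lemma \ref{lem:F}(b). That inequality and two applications of the Harris inequality give, for $n,n'\ge0$,
\begin{equation}\label{super}
M_r(n+n'+1)\ge c_r\,\E\big(F(n,0)^rF(n+n'+1,n+1)^r\big)\ge c_rM_r(n)M_r(n').
\end{equation}
So $n\mapsto c_rM_r(n-1)$ is supermultiplicative. By Fekete's lemma $\Lambda(r)$ exists in $(-\infty,\infty]$, and
\begin{equation}\label{fekete}
c_rM_r(n)\le e^{(n+1)\Lambda(r)},\qquad n\ge0 .
\end{equation}

To improve on \eqref{fekete} we need a lower bound for the effect of an additional jump. Fix a level $x_0>0$, and call an integer $j$ \emph{regular} if $m=1$ or $\xi_{j+1}\le x_0$.

\begin{lemma}\label{lem:sens}
There is $c=c(x_0)>0$ such that for every regular $j$ with $[j,j+1]\subset[s,t]$
\[
\int_j^{j+1}\big(\bw^\top\Phi(t,u)\be\big)\big(\ba^\top\Phi(u,s)\bv\big)\dd u\ge cF(t,s).
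\]
\end{lemma}

\begin{proof}
Put $\ell_u=\Phi(t,u)^\top\bw\in K^*$ and $y_u=\Phi(u,s)\bv\in K$, so that $\ell_u^\top y_u=F(t,s)$ for all $u\in[s,t]$. Suppose that $\xi_{j+1}\le x_0$. Then Lemma \ref{lem:F}(c) gives $F(t,s)=\ell_{j+1}^\top\Phi(j+1,j)y_j\le C|\ell_{j+1}||y_j|$. The claim follows from $\Phi(t',s')\succeq e^{\B(t'-s')}$ and \eqref{compact}.

Let $m=1$. Then $g(0)>0$, so $g\ge c$ on some interval $[0,\varepsilon]$ with $\varepsilon\le1$. For $u\in[j,j+\varepsilon]$ write
\[
y_u=e^{\B(u-j)}y_j+\int_j^ue^{\B(u-x)}\be\,\xi_x\,\ba^\top y_x\dd x,\qquad P_u=\int_j^u\xi_x\,\ba^\top y_x\dd x .
\]
Then $|y_u|\le C(|y_j|+P_u)$. With the bounded function $\phi(u)=\ba^\top e^{\B(u-j)}y_j/|y_j|$ we get
\[
\ba^\top y_u\ge\phi(u)|y_j|+cP_u\ge c\,\phi(u)|y_u| .
\]
The same argument applies to $\ell_u^\top=\ell_{j+\varepsilon}^\top e^{\B(j+\varepsilon-u)}+\int_u^{j+\varepsilon}\ell_x^\top\be\,\xi_x\,\ba^\top e^{\B(x-u)}\dd x$. It gives $\ell_u^\top\be\ge c\,\phi^*(u)|\ell_u|$ with $\phi^*(u)=\ell_{j+\varepsilon}^\top e^{\B(j+\varepsilon-u)}\be/|\ell_{j+\varepsilon}|$. Now $|\ell_u||y_u|\ge F(t,s)$, and $\int_j^{j+\varepsilon}\phi\phi^*\ge c$ by \eqref{compact}.
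\end{proof}

For $m\ge2$ the next lemma ensures that many integers are regular.

\begin{lemma}\label{lem:exp}
Let $m\ge2$, $d\in(-1,0)$ and $\Lambda(r)<\infty$ for some $r>0$. Then for every $\theta>0$ there is $C_\theta$ with $\E\exp\big(\theta\sum_{j=1}^n\xi_j^{1/m}\big)\le e^{C_\theta n}$ for all $n\ge1$.
\end{lemma}

\begin{proof}
Put $\rho_0=1/(1-d)\in(1/2,1)$ and $D=S_0-S_{-1}$. By \eqref{eigen} there is $x_1$ such that $\B+x_1\be\ba^\top$ has a real eigenvalue $\lambda_1$ with $r\lambda_1\ge\Lambda(r)+1$. If $Dk(n+1)\ge x_1$, then $\xi\ge x_1$ on $[0,n]$, and so $F(n,0)\ge ce^{\lambda_1n}$. Markov's inequality and \eqref{fekete} give $\PP(D\ge x_1/k(n+1))\le Ce^{-n}$. Hence $\E\exp(\varepsilon_0D^{\rho_0})<\infty$ for some $\varepsilon_0>0$, and therefore
\begin{equation}\label{weibull}
\int_{z>1}\exp(\varepsilon_0z^{\rho_0})\,\nu(\mathrm dz)<\infty .
\end{equation}

Choose $\rho\in(1/m,\rho_0)$. The function $\phi(x)=\min(x,x^\rho)$ is concave and hence subadditive. For every $\varepsilon>0$ we have $\theta x^{1/m}\le C_{\theta,\varepsilon}+\varepsilon\phi(x)$. Let $H(z)=\sum_{i\ge0}\phi(zk(i))$. Then $H(z)\le Cz$, and splitting the sum at $i=z^{\rho_0}$ shows that $H(z)\le Cz^{\rho_0}$ for $z\ge1$. The function $H_n(u,z)=\sum_{j=1}^n\phi(zk(j-u))$ satisfies
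\[
H_n(u,z)\le H(z),\qquad \int_\R H_n(u,z)\dd u\le nH(z),\qquad \sum_{j=1}^n\phi(\xi_j)\le\int H_n\dd N .
\]
By the exponential formula for Poisson processes,
\[
\log\E\exp\Big(\varepsilon\sum_{j=1}^n\phi(\xi_j)\Big)\le\iint(e^{\varepsilon H_n}-1)\dd u\,\nu(\mathrm dz)\le n\int\varepsilon H(z)e^{\varepsilon H(z)}\nu(\mathrm dz).
\]
By \eqref{weibull} the last integral is finite for small $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gain}]
It remains to prove \eqref{gain}, and by \eqref{fekete} we may assume $n\ge4$. Write $\Lambda=\Lambda(r)$, and consider the increasing functionals $F_1=F(n,0)^r$ and $F_2=F(2n+1,n+1)^r$. By \eqref{super} and \eqref{fekete},
\begin{equation}\label{top}
\E(F_1F_2)\le Ce^{2n\Lambda}.
\end{equation}
We show that $\E(F_1F_2)$ is much larger than $M_r(n)^2$.

\emph{Step 1: interpolation.} Let $\lambda$ be the restriction of $\mathrm du\,\nu(\mathrm dz)$ to $A=[0,n]\times[z_0,\infty)$, a finite measure. Let $N^0$ be the restriction of $N$ to the complement of $A$. For $s\in[0,1]$ take Poisson processes $\eta,\eta_1,\eta_2$ with intensities $s\lambda$, $(1-s)\lambda$, $(1-s)\lambda$, independent of each other and of $N^0$. Each $N_i=N^0+\eta+\eta_i$ has the law of $N$. Put
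\[
\varphi(s)=\E\big(F_1(N_1)F_2(N_2)\big).
\]
Then $\varphi(1)=\E(F_1F_2)$. The Harris inequality for $N^0$ gives $\varphi(0)\ge M_r(n)^2$. We claim that
\begin{equation}\label{interp}
\varphi(s)=\varphi(0)+\int_0^s\E\int_A\nabla_xF_1(N_1)\,\nabla_xF_2(N_2)\,\lambda(\mathrm dx)\dd s',
\end{equation}
where the inner expectation is taken at parameter $s'$. For the truncations $F_i\wedge T$ this follows from the perturbation formula, applied to $\eta$, $\eta_1$ and $\eta_2$. Indeed, writing $F_i^+$ for the value after adding $x$,
\[
(F_1^+F_2^+-F_1F_2)-(F_1^+-F_1)F_2-F_1(F_2^+-F_2)=(F_1^+-F_1)(F_2^+-F_2).
\]
As $T\uparrow\infty$, $\nabla_x(F_i\wedge T)$ increases to $\nabla_xF_i$, and \eqref{interp} follows by monotone convergence. In view of \eqref{top}, $\varphi$ is finite and absolutely continuous.

\emph{Step 2: the gain.} Let $\mathcal G$ be the event that at least $n/2$ of the integers $1,\dots,n-1$ are regular for $N_1$, and at least $n/2$ of the integers $n+1,\dots,2n$ are regular for $N_2$.

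Suppose that $j\in\{1,\dots,n-1\}$ is regular for $N_1$. A point $x=(u,z)\in A$ with $u\in[j-1,j]$ raises $\xi$ by at least $z_0k(2)$ on $[j,j+1]$. By \eqref{duhamel} and Lemma \ref{lem:sens} it multiplies $F(n,0)$ by at least $1+c$. So $\nabla_xF_1(N_1)\ge cF_1(N_1)$.

Moreover, every $x\in A$ raises $\xi$ by at least $z_0k(2n+1)$ on $[n+1,2n+1]$. On $\mathcal G$ it therefore multiplies $F(2n+1,n+1)$ by at least $1+cnk(2n+1)\ge1+cn^d$. So $\nabla_xF_2(N_2)\ge cn^dF_2(N_2)$. Altogether,
\begin{equation}\label{onG}
\int_A\nabla_xF_1(N_1)\,\nabla_xF_2(N_2)\,\lambda(\mathrm dx)\ge c\,n^{1+d}F_1(N_1)F_2(N_2)\quad\text{on }\mathcal G .
\end{equation}

\emph{Step 3: the exceptional event.} For $m=1$ the complement $\mathcal G^c$ is empty. Let $m\ge2$. On $\mathcal G^c$ one of the two blocks contains at least $n/4$ irregular integers. Lemma \ref{lem:exp} and Markov's inequality give $\PP(\mathcal G^c)\le\exp(Cn-x_0^{1/m}n/4)$. Lemmas \ref{lem:F}(c) and \ref{lem:exp} give $\E(F_i^4)\le e^{Cn}$. These constants do not depend on $x_0$. By H\"older's inequality we can fix $x_0$ so large that, for all $n\ge4$ and $s\in[0,1]$,
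\[
\E\big(F_1(N_1)F_2(N_2)\mathbf 1_{\mathcal G^c}\big)\le b_n:=e^{(2\Lambda-1)n}.
\]

Together with \eqref{interp} and \eqref{onG} this yields $\varphi'\ge cn^{1+d}(\varphi-b_n)$ a.e. Thus $e^{-cn^{1+d}s}(\varphi(s)-b_n)$ is non-decreasing in $s$. By \eqref{top},
\[
M_r(n)^2\le\varphi(0)\le b_n+e^{-cn^{1+d}}\varphi(1)\le C\exp(2n\Lambda-cn^{1+d}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mom}]
A non-negative stationary solution has the law of \eqref{sol}, by Theorem \ref{thm:stat}. Lemma \ref{lem:F}(d) and the Harris inequality give
\begin{equation}\label{sandwich}
c\,\E(\Sigma^r)\le\E(\sigma_0^{2r})\le C\,\E(\Sigma^r).
\end{equation}
If this moment is finite, then $M_r(n)\le\E(\Sigma^r)$ is bounded, so $\Lambda(r)\le0$.

Conversely, let $\Lambda(r)<0$, or let $\Lambda(r)=0$ and $d\in(-1,0)$. By \eqref{fekete} or \eqref{gain}, $M_r(n)$ decays faster than any power of $n$. Hence $\E(\Sigma^r)<\infty$, by Minkowski's inequality for $r\ge1$ and by subadditivity of $x^r$ for $r<1$. Then $\gamma<0$ by \eqref{crit}, and \eqref{sandwich} applies.
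\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tail}]
The variable $\xi_0$ is unbounded, and by Lemma \ref{lem:F}(c) so is $F(1,0)$. Since $c_r^{1/r}$ increases with $r$, we get $c_rM_r(1)>1$ for large $r$. Then $\Lambda(r)>0$ by \eqref{fekete}, so $r^*<\infty$. Suppose that $r^*>0$. For $0<r<r^*$ we have $\Lambda(r)\le0$, and \eqref{fekete} gives $M_r(n)\le1/c_r\le1/c_{r^*}$. By Fatou's lemma $M_{r^*}(n)\le1/c_{r^*}$. So $\Lambda(r^*)\le0$, and Theorem \ref{thm:mom} gives $\E(\sigma_0^{2r^*})<\infty$. A tail asymptotic to $Cx^{-r}$ would give $r^*=r$ and an infinite moment of order $r^*$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mom11} and Remark \ref{rem:sharp}]
With $\theta=r\alpha_1$ we have
\[
\log\E(e^{-rX_t})=-r\beta_1t+\int_\R\psi(\theta f_{a,d}(t,u))\dd u .
\]
Here $0\le f_{a,d}(t,u)\le a^d$ and $\int_\R f_{a,d}(t,u)\dd u=a^dt$. As $\psi$ is convex with $\psi(0)=0$, the integral is at most $t\psi(\theta a^d)$. Restricting it to $u\in[0,t]$ gives the lower bound $\int_0^t\psi\big(\theta(a^d-(a+s)^d)\big)\dd s$, whose integrand increases to $\psi(\theta a^d)$. This identifies $\Lambda(r)$.

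If $\psi'(\theta a^d)<\infty$, convexity also gives
\[
\log\E(e^{-rX_t})\ge t\Lambda(r)-\theta\psi'(\theta a^d)\int_0^t(a+s)^d\dd s .
\]
For $d\in(-1,0)$ the last integral is of order $t^{1+d}$. For $d<-1$ it is bounded. If then $\Lambda(r)=0$ and $r\ge1$, we get $\E(\Sigma^r)\ge\sum_nM_r(n)=\infty$, and \eqref{sandwich} gives the claim.
\end{proof}

\subsection*{Proofs for Section \ref{s3}: covariances}

In this part the assumptions of Theorem \ref{thm:cov} are in force. By Theorem \ref{thm:mom}, \eqref{gain} and \eqref{fekete}, $M_2(n)$ is finite and decays faster than any power of $n$. Since $M_2(1)<\infty$ and $\xi_0\ge k(1)(S_0-S_{-1})$, Lemma \ref{lem:F}(c) shows that $S_1$, and hence $L_1$, has moments of all orders.

We write $V_t=\sigma_t^2$ and $U_t=\int_{-\infty}^tR(t,u)V_u\dd u$, and $\|\cdot\|_2$ for the norm of $L^2(\PP)$. For an interval $I$, let $D_I$ be the increment of $S$ over $I$. A superscript $I$ indicates that the jumps in $I$ have been deleted.

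\begin{lemma}\label{lem:couple}
Let $I=(-\tau-1,-\tau]$ with $\tau\ge0$. Then $U_0\in L^2$, and uniformly in $\tau$
\[
\|V_0-V_0^I\|_2\le Ck(\tau),\qquad\|D_IU_0\|_2\le C .
\]
Moreover, $(V_0-V_0^I)/k(\tau)-D_IU_0\to0$ in probability as $\tau\to\infty$.
\end{lemma}

\begin{proof}
Define
\[
J_n=\int_{-n}^0\big(\bw^\top\Phi(0,u)\be\big)\big(\ba^\top\Phi(u,-n)\bv\big)\dd u,\qquad W=\sum_{n\ge1}\frac{J_n}{k(n)} .
\]
Each $J_n$ is an increasing function of $\xi$ restricted to $[-n,0]$.

\emph{Step 1: $\|(1+\xi_0)J_n\|_2$ decays faster than any power.} Let $F^{(\theta)}$ be $F(0,-n)$ computed from $\theta\xi$. By \eqref{dyson} it is a power series in $\theta$ with non-negative coefficients, so $\log F^{(\theta)}$ is convex in $\log\theta$. With \eqref{duhamel} and \eqref{slow} this gives
\[
\frac{k(n)}{k(0)}\,\xi_{-n}J_n\le\partial_\theta F^{(\theta)}\big|_{\theta=1}\le\frac{F^{(1)}}{\log2}\,\log\frac{F^{(2)}}{F^{(1)}} .
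\]
By \eqref{slow}, $\xi\le\xi_0k(0)/k(n)$ on $[-n,0]$. So Lemma \ref{lem:F}(a) and (c) bound the last logarithm by $Cn^C(1+\xi_0)$. Hence
\[
\xi_{-n}J_n\le Cn^C(1+\xi_0)F(0,-n).
\]
The powers of $\xi_0$ are absorbed by prolonging the interval. By Lemma \ref{lem:F}(b) and (c), $F(2,-n)\ge c\,\xi_0F(2,1)F(0,-n)$ and $F(2,1)\ge c\xi_1\ge c\xi_0$. Thus
\[
(1+\xi_0)^2F(0,-n)\le C\big(F(0,-n)+F(2,-n)\big).
\]
The Harris inequality removes the factor $\xi_{-n}$:
\[
\E(\xi_{-n}^2)\,\E\big((1+\xi_0)^2J_n^2\big)\le\E\big(\xi_{-n}^2(1+\xi_0)^2J_n^2\big)\le Cn^C\big(M_2(n)+M_2(n+2)\big).
\]

\emph{Step 2: $\|W\|_2<\infty$ and $\sup_\tau\|D_IW\|_2<\infty$.} By Step 1 it suffices to show that
\begin{equation}\label{DJ}
\|D_IJ_n\|_2\le\|\xi_0J_n\|_2/k(n+1)\qquad\text{for all }\tau\ge0 .
\end{equation}
For $\tau\le n$ this follows from $\xi_0\ge k(n+1)D_I$. For $\tau>n$ the Mecke equation gives
\begin{align*}
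\E(D_I^2J_n^2)&=\int_I\!\int z^2\,\E J_n^2(N+\delta_{(u,z)})\,\nu(\mathrm dz)\dd u\\
&\quad+\int_{I^2}\!\iint zz'\,\E J_n^2(N+\delta_{(u,z)}+\delta_{(u',z')})\,\nu(\mathrm dz)\nu(\mathrm dz')\dd u\dd u' .
\end{align*}
Moving the added points forward by $\tau-n$ increases $\xi$ on $[-n,0]$, because $k$ is decreasing. So this expression is at most its value for $\tau=n$, and \eqref{DJ} follows.

\emph{Step 3: conclusion.} We have $U_0=\kappa\int_{-\infty}^0\int_s^0R(0,u)R(u,s)\dd u\dd s$ and, by \eqref{duhamel},
\begin{equation}\label{diff}
V_0-V_0^I=\kappa\int_{-\infty}^0\int_s^0R^I(0,u)\,(\xi_u-\xi_u^I)\,R(u,s)\dd u\dd s,\qquad 0\le R^I\le R .
\end{equation}
Let $s\in[-n,-n+1]$. Then $\Phi(s,-n)\bv\succeq\int_1^2e^{\B t}\be\dd t\succeq c\,\be$. Also $\ba^\top y\le C\bw^\top y$ on $K$. Therefore
\[
\int_s^0R(0,u)R(u,s)\dd u\le CJ_n .
\]
For $u\in[-n,0]$ we get from \eqref{kk}
\[
0\le\xi_u-\xi_u^I\le D_I\,k((\tau-n)_+)\le D_I\,k(\tau)k(0)/k(n).
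\]
Hence $U_0\le CW$ and $0\le V_0-V_0^I\le Ck(\tau)D_IW$. Step 2 now gives the $L^2$ bounds.

Let $\tau\to\infty$. Then $\xi^I\to\xi$ locally uniformly a.s., so $R^I\to R$. For fixed $u$ and $\tau>-u$,
\[
D_I\,k(u+\tau+1)\le\xi_u-\xi_u^I\le D_I\,k(u+\tau),
\]
and both values of $k$ are asymptotic to $k(\tau)$. Since $W<\infty$ a.s., dominated convergence in \eqref{diff} gives $V_0-V_0^I=k(\tau)D_I(U_0+o(1))$ a.s. The law of $D_I$ does not depend on $\tau$, so the last claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cov}]
We have $\chi=\E(U_0)<\infty$ by Lemma \ref{lem:couple}, and $U_0\ge\alpha_0\int_0^\infty g>0$. For $j\ge0$ put $I_j=(-j-1,-j]$ and
\[
P_jQ=\E(Q\mid\F_{-j})-\E(Q\mid\F_{-j-1}).
\]
These are orthogonal projections in $L^2$. By the zero-one law, $Q-\E(Q)=\sum_{j\ge0}P_jQ$ for $\F_0$-measurable $Q\in L^2$. The variable $V_t^{I_j}$ depends only on the increments of $L$ outside $I_j$, so $P_jV_t^{I_j}=0$. Lemma \ref{lem:couple} and stationarity give
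\begin{equation}\label{proj}
\|P_jV_t\|_2\le\|V_t-V_t^{I_j}\|_2\le Ck(t+j),\qquad t\ge-j .
\end{equation}

Let $Q\in L^2$ be $\F_0$-measurable with $\sum_j\|P_jQ\|_2<\infty$. We claim that
\begin{equation}\label{general}
\lim_{h\to\infty}\frac{\cov(Q,V_h)}{k(h)}=\chi\lim_{T\to\infty}\cov(Q,S_0-S_{-T}),
\end{equation}
where both limits exist and are finite. Indeed,
\[
\frac{\cov(Q,V_h)}{k(h)}=\sum_{j\ge0}\E\Big(P_jQ\;\frac{V_h-V_h^{I_j}}{k(h)}\Big),
\]
and by \eqref{proj} the $j$-th term is bounded by $C\|P_jQ\|_2$. Fix $j$. By Lemma \ref{lem:couple} and $k(h+j)\sim k(h)$, the difference $(V_h-V_h^{I_j})/k(h)-D_{I_j}U_h$ is bounded in $L^2$ and tends to zero in probability. So it tends to zero weakly in $L^2$. The family $D_{I_j}U_h$ is also bounded in $L^2$. By mixing, $\E(\zeta D_{I_j}U_h)\to\chi\E(\zeta D_{I_j})$ for every bounded function $\zeta$ of $L$, so $D_{I_j}U_h\to\chi D_{I_j}$ weakly. The $j$-th term thus converges to
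\[
\chi\,\E(P_jQ\,D_{I_j})=\chi\cov(Q,D_{I_j}).
\]
Summation over $j$ gives \eqref{general} along integer $T$. Non-integer $T$ change the covariance by at most $C\|P_{\lfloor T\rfloor}Q\|_2$.

By \eqref{proj} we may take $Q=V_0$. The Mecke equation gives
\begin{equation}\label{Gamma}
\Gamma=\int_{-\infty}^0\int z\,\E\big(\nabla_{(u,z)}V_0\big)\,\nu(\mathrm dz)\dd u .
\end{equation}
By \eqref{duhamel} and $R(t,s)\ge g(t-s)$, the integrand is strictly positive. So $\Gamma>0$, and \eqref{covvol} follows from $k(h)\sim|d|h^{d-1}$.

For the returns take $Q=(\Delta G_0)^2$. As $L$ is a martingale with finite fourth moment and $\E(\sigma_0^4)<\infty$, the Burkholder--Davis--Gundy inequality gives $Q\in L^2$. The It\^o isometry gives
\[
\E\big((\Delta G_t)^2\mid\F_{t-\Delta}\big)=\E(L_1^2)\int_{t-\Delta}^t\E(V_s\mid\F_{t-\Delta})\dd s .
\]
For $j\ge\Delta$ this shows that $P_jQ=\E(L_1^2)\int_{-\Delta}^0P_jV_s\dd s$, so $\sum_j\|P_jQ\|_2<\infty$ by \eqref{proj}. For $h\ge\Delta$ it shows that
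\begin{equation}\label{ret}
\cov\big(Q,(\Delta G_h)^2\big)=\E(L_1^2)\int_{h-\Delta}^h\cov(Q,V_s)\dd s .
\end{equation}
It remains to evaluate the right-hand side of \eqref{general}. With $\widetilde S_t=S_t-t\,\E(S_1)$, It\^o's formula gives
\[
Q=2\int_{(-\Delta,0]}(G_{s-}-G_{-\Delta})\sigma_s\dd L_s+\int_{(-\Delta,0]}V_s\dd\widetilde S_s+\E(L_1^2)\int_{-\Delta}^0V_s\dd s ,
\]
where all three terms are in $L^2$. Take covariances with $S_0-S_{-T}$ for $T>\Delta$. The first term contributes zero, because $\langle L,\widetilde S\rangle_t=t\int x^3\nu_L(\mathrm dx)=0$. The second contributes $\Delta\E(V_0)\int x^4\nu_L(\mathrm dx)$. The third contributes $\E(L_1^2)\int_{-\Delta}^0\cov(V_s,S_s-S_{-T})\dd s$, which tends to $\Delta\E(L_1^2)\Gamma$. Inserting this into \eqref{general} and \eqref{ret} proves \eqref{covret}.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

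Baillie, R.T., Bollerslev, T. and Mikkelsen, H.O. (1996). Fractionally integrated generalized autoregressive conditional heteroskedasticity. \emph{J. Econometrics} 74, 3--30.

Bougerol, P. and Picard, N. (1992). Strict stationarity of generalized autoregressive processes. \emph{Ann. Probab.} 20, 1714--1730.

Brandt, A. (1986). The stochastic equation $Y_{n+1}=A_nY_n+B_n$ with stationary coefficients. \emph{Adv. Appl. Probab.} 18, 211--220.

Br\'emaud, P. (2000). An insensitivity property of Lundberg's estimate for delayed claims. \emph{J. Appl. Probab.} 37, 914--917.

Brockwell, P., Chadraa, E. and Lindner, A. (2006). Continuous-time GARCH processes. \emph{Ann. Appl. Probab.} 16, 790--826.

Ding, Z., Granger, C.W.J. and Engle, R.F. (1993). A long memory property of stock market returns and a new model. \emph{J. Empirical Finance} 1, 83--106.

Douc, R., Roueff, F. and Soulier, P. (2008). On the existence of some ARCH($\infty$) processes. \emph{Stochastic Process. Appl.} 118, 755--761.

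Giraitis, L., Surgailis, D. and \v Skarnulis, A. (2018). Stationary integrated ARCH($\infty$) and AR($\infty$) processes with finite variance. \emph{Econometric Theory} 34, 1159--1179.

Goldie, C.M. (1991). Implicit renewal theory and tails of solutions of random equations. \emph{Ann. Appl. Probab.} 1, 126--166.

Haug, S., Kl\"uppelberg, C. and Straub, G. (2018). Fractionally integrated COGARCH processes. \emph{J. Financial Econometrics} 16, 599--628. Numbering as in arXiv:1501.03694.

Kandji, B.M. (2023). On the growth rate of superadditive processes and the stability of functional GARCH models. CREST Working Paper 2023-07.

Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. \emph{Acta Math.} 131, 207--248.

Kl\"uppelberg, C., Lindner, A. and Maller, R. (2004). A continuous-time GARCH process driven by a L\'evy process: stationarity and second-order behaviour. \emph{J. Appl. Probab.} 41, 601--622.

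Kl\"uppelberg, C., Lindner, A. and Maller, R. (2006). Continuous time volatility modelling: COGARCH versus Ornstein--Uhlenbeck models. In \emph{From Stochastic Calculus to Mathematical Finance}, 393--419. Springer.

Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.

Lee, K. and Kayaki, K.T. (2026). Long-memory GARCH via a two-dimensional Markov chain. arXiv:2607.25189.

Ohta, Y., Maeda, H. and Kodama, S. (1984). Reachability, observability, and realizability of continuous-time positive systems. \emph{SIAM J. Control Optim.} 22, 171--180.

Sato, K. (1999). \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.

Wu, W.B. (2005). Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA} 102, 14150--14154.

\endgroup
\end{document}
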